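# The Existence of Weak Efficient Solutions Has No Asymptotic ∀∃ Criterion and Is ∃∀ℝ-Complete for Two Quartics

Claude

*Autonomous unpublished manuscript*

**Abstract** Noncoercive existence theorems usually require that every point escaping to infinity has a substitute that is no worse. For continuous scalar problems on $\mathbb R^n$, a condition of this form is necessary and sufficient. We prove that this is impossible in nonconvex vector optimization. We call asymptotic criterion a first-order condition, semialgebraic in finitely many values and derivatives of the objective function, in which no universal quantifier follows an existential one and "for all sufficiently large" may be used freely. For every solid ordering cone other than a half-space and every $n\ge3$, no such criterion characterizes the existence of weak efficient solutions. Each sufficient one misses almost all solvable problems of an explicit family. We also prove that deciding existence is ∃∀ℝ-complete for two unconstrained sums of squares of degree four, and for arbitrarily many quadratic objectives under linear constraints. The same results hold for efficient solutions.

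**Keywords** Vector optimization · Weak efficient solution · Noncoercive existence result · Asymptotic analysis · Semialgebraic set · Theory of the reals

**Mathematics Subject Classification** 14P10 · 90C26 · 90C29 · 90C60

## 1 Introduction

Our purpose is to decide whether the asymptotic conditions that guarantee weak efficient solutions of a nonconvex vector optimization problem can be weakened until they become necessary. We allow an arbitrary solid ordering cone, polyhedral or not.

Exact conditions are known in two situations. For scalar problems, the recession method of [2] was developed into necessary and sufficient conditions in [3]. For finite dimensional convex vector problems and broad classes of cones, asymptotic functions characterize when the solution set is nonempty and compact [4, 5].

Gutiérrez and López [1] dispensed with convexity by extending a scalar theorem of [6]. Their noncoercive result asks that every sequence escaping to infinity with values bounded from above can be pulled back without worsening the objective. Other nonconvex results use Palais–Smale conditions [7, 8] or nondegeneracy at infinity [9]. Each of these conditions is only sufficient, or is restricted to nondegenerate data, or begins by choosing a suitable level in the image space. For polynomial problems, Nie and Yang [10] asked for convenient certificates of nonexistence.

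We show that these limitations have a structural cause. We introduce a class of conditions of ∀∃ type, called asymptotic criteria. On $\mathbb R^n$ it contains the zero-coercivity and assumption (A) of [1], an exact criterion for scalar problems and an exact criterion for smooth convex vector problems. Our main results are the following.

- If the cone is not a half-space and $n\ge3$, no asymptotic criterion is exact (Theorem 4.1 and Corollary 4.1). This uses no complexity hypothesis.
- For every such cone in $\mathbb R^m$, existence is ∃∀ℝ-hard for unconstrained quartic maps with values in the cone. It is ∃∀ℝ-complete for two sums of squares in the Pareto order (Theorem 5.1). With one objective, the problem lies in ∃∀ℝ ∩ ∀∃ℝ.
- Existence is ∃∀ℝ-complete for arbitrarily many quadratic objectives on a polyhedron, even if their maximum is positive on it (Theorem 5.2). With one objective, such a problem always has a solution [11].

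The closest complexity results known to us are the strong NP-hardness of testing attainment for one quartic [12] and the $\Sigma_2^p$-hardness of polynomial bilevel programming [13].

The first proof turns a criterion into a small Boolean formula, as is done in circuit complexity and database theory [14, 15]. It then adapts the coding argument of Paturi, Pudlák and Zane [16], in the entropy form of [17]. The second proof compresses a block of real quantifiers into one variable, since generically a critical value determines its critical point. The required generic parameter is obtained by repeated squaring, as in [18].

Section 2 fixes the notation and the tools. Section 3 defines asymptotic criteria, and Section 4 shows that none is exact. Section 5 deals with polynomial problems. Section 6 contains the conclusions.

## 2 Preliminaries

Let $Y$ be a Hausdorff real locally convex space and $P\ne Y$ a closed convex cone with nonempty interior. We write $y_1\le y_2$ if $y_2-y_1\in P$, and $y_1\prec y_2$ if $y_2-y_1\in\operatorname{int}P$. For $F:\mathbb R^n\to Y$ we consider
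$$\min\nolimits_P\{F(x):x\in C\},\tag{$\mathcal P$}$$
where $C=\mathbb R^n$ except in Theorem 5.2. A point $\bar x\in C$ is weak efficient, written $\bar x\in\mathrm{WE}(F)$, if no $x\in C$ satisfies $F(x)\prec F(\bar x)$. It is efficient, written $\bar x\in\mathrm{Eff}(F)$, if $x\in C$ and $F(x)\le F(\bar x)$ imply $F(x)=F(\bar x)$. Clearly $\mathrm{Eff}(F)\subset\mathrm{WE}(F)$.

Fix $q\in\operatorname{int}P$. As in [1], we use the Gerstewitz functions
$$\varphi^q(y):=\inf\{t\in\mathbb R:y\in tq-P\},\qquad \psi^q(y):=-\varphi^q(-y).$$
The function $\varphi^q$ is finite and positively homogeneous, and
$$\varphi^q(y+tq)=\varphi^q(y)+t,\qquad\{\varphi^q\le0\}=-P,\qquad\{\varphi^q<0\}=-\operatorname{int}P.$$
Let $P^+(q)$ be the set of $\xi\in Y^*$ that are nonnegative on $P$ and satisfy $\xi(q)=1$. Then $\{\xi(y):\xi\in P^+(q)\}=[\psi^q(y),\varphi^q(y)]$ (see [1, Section 2]).

Suppose that $P$ is not a half-space, and take $\xi\in P^+(q)$. As $P$ is closed, there is $e\notin P$ with $\xi(e)>0$. Thus $e\notin P\cup(-P)$. After rescaling $e$, we have
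$$1\le\varphi^q(\pm e)\le\Lambda\tag{1}$$
for some $\Lambda$. If $Y=\mathbb R^m$, we choose $q$, $e$ and $\Lambda$ rational. The next lemma turns a one-parameter family of scalar problems into a vector problem.

**Lemma 2.1** *Assume (1). Let $H:\mathbb R\times\mathbb R^{n-1}\to\mathbb R_+$ be such that $V(t):=\inf_zH(t,z)$ is $\frac12$-Lipschitz and this infimum is not attained when $|t|>1$. Then*
$$F(t,z):=te+\big(2\Lambda^2+t^2/8+H(t,z)\big)q\tag{2}$$
*takes its values in $P$, and $\mathrm{WE}(F)=\mathrm{Eff}(F)=\{(t,z):H(t,z)=V(t)\}$.*

*Proof* We have $\varphi^q(-F(t,z))\le\Lambda|t|-2\Lambda^2-t^2/8\le0$, so $F(t,z)\in P$. If $H(t,z')<H(t,z)$, then $F(t,z')\prec F(t,z)$ and $(t,z)\notin\mathrm{WE}(F)$.

Now let $H(t,z)=V(t)$. Then $|t|\le1$, so $t'^2-t^2\ge-2|t'-t|$ for all $t'$. By (1),
$$\varphi^q\big(F(t',z')-F(t,z)\big)\ge\Big(1-\frac14-\frac12\Big)|t'-t|+H(t',z')-V(t').$$
Hence $F(t',z')\le F(t,z)$ forces $t'=t$ and $H(t,z')=V(t)$. Thus $(t,z)\in\mathrm{Eff}(F)$. □

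In complexity statements, polynomials are lists of monomials with rational coefficients in binary and exponents in unary. The class ∃∀ℝ consists of the problems that reduce in polynomial time to deciding a sentence $\exists a\,\forall b\ \Psi(a,b)$, where $a,b$ are real vectors and $\Psi$ is a Boolean combination of polynomial inequalities. It contains $\Sigma_2^p$. The complementary problems form the class ∀∃ℝ.

We use the following known facts.

- **(S1)** A set defined by a first-order formula over the reals is semialgebraic [19].
- **(S2)** A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset [20, Chapters 6 and 7].
- **(S3)** A family of $s$ polynomials of bounded degree in a fixed number $p$ of variables realizes $O(s^p)$ sign vectors [19, Chapter 7].
- **(S4)** There is a polynomial $\pi$ with the following property. Every formula of length $L$ with two quantifier blocks is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and bit sizes at most $2^{\pi(L)}$ [19, Theorem 14.16].
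- **(S5)** Given a polynomial $f$ with integer coefficients, it is ∃∀ℝ-complete [21, 22] to decide whether
$$\exists a\in[0,1]^d\ \ \forall b\in[0,1]^d:\quad f(a,b)>0.\tag{3}$$

## 3 Asymptotic criteria for vector valued functions

We write $\mathsf LR$ for "for all sufficiently large $R\in\mathbb R$". This is a form of the infinitesimal quantifier of [23]. We denote by $j^rF(x)$ the list of partial derivatives of $F$ at $x$ of orders $0,\dots,r$.

**Definition 3.1** A property $\mathcal C$ of maps $F:\mathbb R^n\to Y$ is an *asymptotic criterion of order $r$* if, for every subspace $Y_0\ni q$ of dimension at most two, it is equivalent on the $C^r$ maps $F:\mathbb R^n\to Y_0$ to a sentence
$$Q_1z_1\cdots Q_lz_l:\quad\big(z,\,j^rF(x^1(z)),\dots,j^rF(x^k(z))\big)\in S.\tag{4}$$
Here the set $S$ and the maps $x^1,\dots,x^k:\mathbb R^l\to\mathbb R^n$ are semialgebraic and independent of $F$, each $Q_i$ is $\forall$, $\exists$ or $\mathsf L$, and no $\forall$ occurs after an $\exists$.

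*Remark 3.1* (a) The functions $\varphi^q$ and $\psi^q$ are piecewise linear on $Y_0$, and the restrictions to $Y_0$ of the elements of $P^+(q)$ form a segment. Therefore $\le$, $\prec$, $\varphi^q$, $\psi^q$ and quantifiers over $P^+(q)$ may be used in (4), whatever the cone is.

(b) Finite conjunctions and disjunctions of asymptotic criteria are asymptotic criteria. It suffices to rename the variables and interleave the prefixes.

(c) Zero-coercivity [1, Definition 4.2] is the criterion
$$\forall M\ \mathsf LR\ \forall x:\quad\|x\|>R\Rightarrow\psi^q(F(x))>M.$$
The coercivity of the regularizations in [1, Theorem 5.3] has the same form when the regularizing function is semialgebraic.

(d) On $\mathbb R^n$, assumption (A) of [1] is the criterion
$$\forall v\,\forall M\ \mathsf LR\ \forall x\ \exists\rho:\quad\Big[\|x\|>R,\ \Big\|\tfrac{x}{\|x\|}-v\Big\|<\tfrac1R,\ \psi^q(F(x))\le M\Big]\Rightarrow\big[0<\rho<\|x\|,\ F(x-\rho v)\le F(x)\big].$$
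Indeed, counterexamples $x$ for $R\to\infty$ form a sequence that violates (A), and conversely.

(e) Let $g$ be $\varphi^q\circ F$, $\psi^q\circ F$ or $\xi\circ F$. Its asymptotic function is positive at $v$ iff
$$\mathsf LR\ \forall\tau\,\forall v':\quad\big[\tau>R,\ \|v'-v\|<1/R\big]\Rightarrow g(\tau v')\ge\tau/R.$$
Hence the $\sigma$-coercivity of $\varphi^q\circ F$ or $\psi^q\circ F$ and the condition $R(\mathcal P)=\{0\}$ of [1] are asymptotic criteria. So is the Palais–Smale condition
$$\forall M\ \mathsf LR\ \forall x\ \forall\xi\in P^+(q):\quad\big[\|x\|>R,\ -Mq\le F(x)\le Mq\big]\Rightarrow\|\nabla(\xi\circ F)(x)\|\ge1/R.$$

This class suffices to settle the scalar and the convex cases.

**Proposition 3.1** *(a) If $P$ is a half-space and $F$ is continuous, then $\mathrm{WE}(F)\neq\emptyset$ iff*
$$\mathsf LR\ \forall x\ \exists z:\quad\|z\|\le R,\ \ F(z)\le F(x).\tag{5}$$
*(b) If $F$ is $P$-convex and each $\xi\circ F$ is differentiable, then $\mathrm{WE}(F)\ne\emptyset$ iff there exist $x$ and $\xi\in P^+(q)$ with $\nabla(\xi\circ F)(x)=0$.*

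*Proof* (a) If $P=\{\xi\ge0\}$, then $\mathrm{WE}(F)=\arg\min\xi\circ F$. A minimizer serves as $z$ in (5). Conversely, under (5), a minimizer on a large ball is a global minimizer.

(b) By separation, $\mathrm{WE}(F)$ is the union of the sets of minimizers of the convex functions $\xi\circ F$, $\xi\in P^+(q)$. □

## 4 Nonexistence of exact criteria

In this section $P$ is not a half-space, $n\ge3$ and $r\ge0$. For an integer $K\ge2$, put $[K]:=\{1,\dots,K\}$ and $\varepsilon:=1/(16K(r+1))$. Let $\beta(\tau):=\max\{1-\tau^2,0\}^{r+1}$, which is of class $C^r$, and
$$\beta_i(t):=\beta(2Kt-2i+1),\qquad\gamma_j(s):=\beta(2s-2j-1),\qquad\nu:=\frac1{1+w^2}.$$
The supports of $\beta_i$ and $\gamma_j$ are $[\frac{i-1}K,\frac iK]$ and $[j,j+1]$. For $E\subset[K]^2$ define
$$H_E(t,s,w):=\varepsilon\Big[2+\nu-2\nu^2\gamma_0(s)\sum_{i\in[K]}\beta_i(t)-2\sum_{(i,j)\in E}\beta_i(t)\gamma_j(s)\Big].$$
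If $n>3$, we add to $H_E$ the squares of the remaining variables. Let $F_E$ be the map (2) associated with $H_E$. Row $i$ of $E$ is the set $\{j:(i,j)\in E\}$.

**Lemma 4.1** *The map $F_E$ takes its values in $P$. The sets $\mathrm{WE}(F_E)$ and $\mathrm{Eff}(F_E)$ coincide and consist of one compact segment for each empty row of $E$.*

*Proof* We may suppose $n=3$. At each $(t,s)$, at most one product $\beta_i(t)\gamma_j(s)$ is nonzero. Thus $H_E>0$. Since $\beta$ is $2(r+1)$-Lipschitz, $H_E$ is $\frac12$-Lipschitz in $t$, and so is its infimum over $(s,w)$.

Fix $t$, and put $b:=\sum_i\beta_i(t)$ and $g:=H_E(t,\cdot)/\varepsilon-2$. Suppose first that $\beta_i(t)>0$ for some $(i,j)\in E$. Then $g>-2b$ everywhere, and $g(j+\frac12,w)\to-2b$ as $w\to\infty$. So the infimum is not attained.

In the remaining case, $g=\nu-2b\gamma_0(s)\nu^2\ge\nu(1-2b)$. If $b<\frac12$, then $g$ is positive and has infimum $0$. If $b\ge\frac12$, then $g\ge1-2b$, with equality only at $(s,w)=(\frac12,0)$.

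By Lemma 2.1, the solutions are the points $(t,\frac12,0)$ such that $\beta_i(t)\ge\frac12$ for some empty row $i$. □

A *$k$-test* is a function $D$ from the subsets of $[K]^2$ to $\{0,1\}$ with the following property. Whenever $D(E)=1$, there is $Q\subset[K]^2$ with $|Q|\le k$ such that $D(E')=1$ for every $E'$ with $E'\cap Q=E\cap Q$.

**Lemma 4.2** *Let $\mathcal C$ be an asymptotic criterion of order $r$. There are constants $k\ge1$ and $c_0$ such that, for every $K\ge2$, some set $\mathcal D$ of at most $K^{c_0}$ $k$-tests satisfies*
$$F_E\text{ has property }\mathcal C\iff D(E)=1\ \text{ for all }D\in\mathcal D.$$

*Proof* Take the sentence (4) for $Y_0=\operatorname{span}\{e,q\}$, with $k\ge1$. Write $z=(u,v)$, where $u\in\mathbb R^p$ collects the variables that precede the first $\exists$. Let $D_u(E)$ be the truth value, for $F_E$, of the formula obtained by deleting the quantifiers on $u$.

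*Removal of $\mathsf L$.* Suppose $Q_i=\mathsf L$ and fix $z_1,\dots,z_{i-1}$. The map $j^rF_E$ is semialgebraic. By (S1), the formula that follows $Q_i$ defines a semialgebraic set of values of $z_i$, so its truth value is eventually constant. There are finitely many sets $E$. Hence we can replace $Q_iz_i$ by the substitution of one large value, which depends on $z_1,\dots,z_{i-1}$ but not on $E$.

Doing so for every $\mathsf L$, we obtain sets $\mathcal U$ and $\mathcal V(u)$, independent of $E$, with two properties:

- $F_E$ has property $\mathcal C$ iff $D_u(E)=1$ for all $u\in\mathcal U$;
- $D_u(E)=1$ iff the membership in (4) holds at $(u,v)$ for some $v\in\mathcal V(u)$.

Put $\mathcal D:=\{D_u:u\in\mathcal U\}$.

*Locality.* Cut the $t$-axis at $0,\frac1K,\dots,1$ and the $s$-axis at $0,1,\dots,K+1$ into half-open intervals. This divides $\mathbb R^n$ into $O(K^2)$ boxes. On each box, $j^rF_E$ agrees with the $r$-jet of a map $G/(1+w^2)^2$, where $G$ is polynomial of degree bounded in terms of $r$. On the box that corresponds to $(i,j)\in[K]^2$, the map $G$ depends only on whether $(i,j)\in E$. On the other boxes it does not depend on $E$.

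Thus, for fixed $(u,v)$, the membership in (4) depends on at most $k$ elements of $[K]^2$. Since $\mathcal V(u)$ is independent of $E$, each $D_u$ is a $k$-test.

*Counting.* Call a pair (box, $G$) as above a piece. There are $O(K^2)$ pieces in all. Each is specified by a vector of real parameters whose length does not depend on $K$.

For a $k$-tuple $\theta$ of pieces, let $M(u,v,\theta)$ state that each $x^a(u,v)$ lies in the box of the $a$-th piece, and that the membership in (4) holds when the jets are computed from these pieces. Let $N(u,\theta)$ be obtained from $M$ by applying the original quantifiers on $v$. By (S1), $N$ is a semialgebraic condition on $(u,\theta)$, and it does not depend on $K$.

Both $\exists$ and $\mathsf L$ commute with finite disjunctions of semialgebraic conditions. Therefore $D_u(E)=1$ iff $N(u,\theta)$ holds for some tuple $\theta$ of pieces of $F_E$. So the function $D_u$ is determined by the signs at $u$ of $O(K^{2k})$ polynomials of bounded degree. By (S3), $|\mathcal D|=O(K^{2kp})$. □

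For $\omega\in[K]^K$ and $i\in[K]$, put
$$E(\omega):=\{(j,\omega_j):j\in[K]\},\qquad E(\omega,i):=E(\omega)\setminus\{(i,\omega_i)\}.$$
Let $\mathcal N_K$ be the family of the maps $F_{E(\omega)}$, and $\mathcal S_K$ that of the maps $F_{E(\omega,i)}$. By Lemma 4.1, the members of $\mathcal N_K$ have no weak efficient solution. For each member of $\mathcal S_K$, the weak efficient set is a compact segment of efficient solutions.

**Theorem 4.1** *Let $P$ not be a half-space, $n\ge3$, and let $\mathcal C$ be an asymptotic criterion of order $r$. There is a constant $c$ such that, for every $K\ge2$, if no member of $\mathcal N_K$ has property $\mathcal C$, then the proportion of members of $\mathcal S_K$ that have it is at most $c/K$.*

*Proof* Take $k$, $c_0$ and $\mathcal D$ from Lemma 4.2. We may suppose $K\ge k^2$. For each $\omega$, choose $D_\omega\in\mathcal D$ with $D_\omega(E(\omega))=0$. Say that $(\omega,i)$ is accepted if $F_{E(\omega,i)}$ has property $\mathcal C$. The proportion $\rho$ of accepted pairs is the proportion to be estimated.

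If $(\omega,i)$ is accepted, then $D_\omega(E(\omega,i))=1$. Let $Q$ be a set given by the definition of a $k$-test. Let $I(\omega,i)$ be the set of rows other than $i$ that meet $Q$, and let $J(\omega,i):=\{j:(i,j)\in Q\}$. Both sets have at most $k$ elements. Moreover,
$$D_{\omega'}=D_\omega\ \text{ and }\ \omega'=\omega\text{ on }I(\omega,i)\quad\Longrightarrow\quad\omega'_i\in J(\omega,i).\tag{6}$$
Otherwise $E(\omega')\cap Q=E(\omega,i)\cap Q$, which gives the contradiction $D_{\omega'}(E(\omega'))=1$.

Let $\omega$ be uniformly distributed and let $h$ denote Shannon entropy. Fix a linear order on the rows. By the chain rule,
$$K\log K=h(\omega)\le\log|\mathcal D|+\sum_{i\in[K]}h\big(\omega_i\mid D_\omega,\ (\omega_j)_{j\text{ before }i}\big).$$
Let $p_i$ be the probability that $(\omega,i)$ is accepted and all rows of $I(\omega,i)$ come before $i$. When this event occurs, (6) shows that the conditioning variables leave at most $k$ possible values for $\omega_i$. Hence the $i$-th summand is at most $\log K-p_i\log(K/k)$, and
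$$\log(K/k)\sum_ip_i\le c_0\log K.$$
Now average over all linear orders. For each accepted pair, $I(\omega,i)$ comes before $i$ with probability at least $1/(k+1)$. So the average of $\sum_ip_i$ is at least $K\rho/(k+1)$. Since $\log(K/k)\ge\frac12\log K$, we obtain $\rho\le2(k+1)c_0/K$. □

Taking $K>c$ gives the announced impossibility result.

**Corollary 4.1** *If $P$ is not a half-space and $n\ge3$, none of the following properties is an asymptotic criterion of any order: $\mathrm{WE}(F)\ne\emptyset$; $\mathrm{WE}(F)$ is nonempty and compact; $\mathrm{Eff}(F)\neq\emptyset$.*

*Remark 4.1* The restriction on the order of the quantifiers cannot be relaxed even by one initial real variable. A continuous map into $\operatorname{span}\{e,q\}$ has a weak efficient solution iff there exists $t\in\mathbb R$ such that the scalar function $\varphi^q\circ(F-te)$ satisfies (5).

Definition 3.1 does not allow one to choose a point, level or weight first and then impose a universal requirement, as in [1, Theorem 5.1] or in the characterization of [8]. Corollary 4.1 shows that, within this language, an exact condition must make a choice of that kind.

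## 5 Complexity of the existence problem

A condition for polynomial problems may inspect the coefficients of $F$, and then Theorem 4.1 does not apply. We now treat this case. We start with a version of a known device [18].

**Lemma 5.1** *Let $\Phi(p)$, $p\in\mathbb R^d$, be a formula with two quantifier blocks. One can compute in polynomial time a polynomially bounded integer $M$ such that the point $p^*$ with $p_i^*=2^{-2^{iM}}$ has the following property. If $\Phi$ holds on a dense subset of $(0,\eta)^d$ for some $\eta>0$, then $\Phi(p^*)$ holds.*

*Proof* Let $\Delta$ be the bound in (S4), and choose the least $M$ with $2^M>(d+1)\Delta$. For an integer $W\ge2^M$, put $p(W):=(2^{-W^i})_{i=1}^d$.

Let $g\ne0$ be a polynomial of the quantifier-free form of $\Phi$. At $p(W)$, its monomials take the values $2^{-\sum_i\alpha_iW^i}$ with $\alpha_i\le\Delta<W$. These exponents are distinct multiples of $W$, and their order does not depend on $W$. There are at most $2^{d\Delta}$ monomials, with nonzero integer coefficients of modulus at most $2^\Delta$. Hence the term with the largest monomial exceeds the sum of the others in modulus.

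It follows that $g(p(W))$ has a nonzero sign independent of $W$. The open set on which all these polynomials have the same signs as at $p^*=p(2^M)$ therefore meets $(0,\eta)^d$. The truth value of $\Phi$ is constant on this set. □

The point $p^*$ is obtained from $1/2$ by $dM$ squarings, so polynomially many quadratic equations define it.

**Proposition 5.1** *Deciding whether a polynomial $g$ attains its infimum on $\mathbb R^n$ belongs to* ∃∀ℝ ∩ ∀∃ℝ.

*Proof* The definition is an ∃∀ sentence. Let $\Phi(p)$ be the formula $\forall x\,\exists z:\ p^2\|z\|^2\le1,\ g(z)\le g(x)$. If the infimum is attained, then $\Phi(p)$ holds for all small $p>0$, and hence at $p^*$. Conversely, $\Phi(p^*)$ implies attainment. Adding the equations for $p^*$ to the existential block gives a ∀∃ sentence. □

With two objectives, Lemma 2.1 provides only one real parameter, whereas (3) has $d$ existential variables. The next result closes this gap.

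**Proposition 5.2** *From $f$ one can compute in polynomial time two systems $g^1=0$ and $g^2=0$ of equations of degree at most two with the following properties. All coordinates of their real solutions lie in $[-1,1]$. If $S_j$ is the set of first coordinates of the solutions of $g^j=0$, then (3) holds iff $S_1\not\subset S_2$.*

*Proof* Let $p\in\mathbb R^d$. A *$p$-candidate* consists of points $a,b^0,\dots,b^d\in[0,1]^d$ and weights $\lambda_0,\dots,\lambda_d\in[0,1]$ with sum one such that, for all $i$ and $j$,
$$f(a,b^i)=f(a,b^0),\qquad b^i_j(1-b^i_j)\,\partial_{b_j}f(a,b^i)=0,\tag{7}$$
$$a_j(1-a_j)\Big(\sum_i\lambda_i\,\partial_{a_j}f(a,b^i)-p_j\Big)=0.\tag{8}$$
Its *value* is $\kappa:=\langle p,a\rangle-f(a,b^0)$.

*Step 1: for a dense set of $p$, candidates with the same value have the same $a$.* Consider a $C^1$ selection of $p$-candidates for $p$ in an open set, and let a dot denote a directional derivative.

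If $\partial_{b_j}f(a,b^i)\ne0$ at some $p$, then $b^i_j\in\{0,1\}$ by (7). This is an extreme value of the function $b_j^i$, so $\dot b^i_j=0$ there. Hence the common value $\rho:=f(a,b^i)$ satisfies $\dot\rho=\langle\nabla_af(a,b^i),\dot a\rangle$ for every $i$. In the same way, (8) gives
$$\Big\langle\sum_i\lambda_i\nabla_af(a,b^i)-p,\ \dot a\Big\rangle=0.$$
Therefore $\dot\rho=\langle p,\dot a\rangle$ and $\dot\kappa=\langle\dot p,a\rangle$. That is, $a=\nabla\kappa$.

If the claim failed on an open set, (S2) would give, on a smaller open set, two $C^1$ selections with equal values and different points $a$. This contradicts $a=\nabla\kappa$.

*Step 2: maximizers give candidates.* Put $\mu(a):=\min_{b\in[0,1]^d}f(a,b)$, and let $a$ maximize $\mu-\langle p,\cdot\rangle$ on $[0,1]^d$. Let $B$ be the compact set of minimizers of $f(a,\cdot)$ on $[0,1]^d$, and let $J:=\{j:0<a_j<1\}$. By Danskin's formula for the directional derivative of $\mu$ [24],
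$$\min_{b\in B}\langle\nabla_af(a,b),v\rangle\le\langle p,v\rangle$$
for every $v$ supported on $J$. By separation and Carathéodory's theorem, $(p_j)_{j\in J}$ is a convex combination of $d+1$ vectors $(\partial_{a_j}f(a,b^i))_{j\in J}$ with $b^i\in B$. This gives (8). Equations (7) hold because the $b^i$ are minimizers.

*Step 3: choice of $p$.* Let $\Phi(p)$ be the following ∃∀ formula: there is a $p$-candidate such that the point $a'$ of every $p$-candidate with the same value satisfies $f(a',b)>0$ for all $b\in[0,1]^d$. Clearly $\Phi(p)$ implies (3).

Conversely, assume (3) and put $\eta:=d^{-1}\max\mu>0$. For $p\in(0,\eta)^d$, the maximizer of Step 2 satisfies $\mu(a)>0$. By Step 1, $\Phi$ holds on a dense subset of this cube. By Lemma 5.1, (3) is equivalent to $\Phi(p^*)$.

*Step 4: the systems.* Let $\Gamma$ be one plus the sum of the moduli of the coefficients of $f$. The first system describes $p^*$, a $p^*$-candidate, and a first coordinate $t$ with $(d+\Gamma)t=\kappa$. The second system contains in addition $b\in[0,1]^d$ and $\sigma\in[0,1]$ with $f(a,b)+\Gamma\sigma=0$. Then $\Phi(p^*)$ says exactly that $S_1\not\subset S_2$.

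Write each condition $y\in[0,1]$ as $y^2+\bar y^2=y$ with a new variable $\bar y$. Compute each monomial by successive products of two variables. All equations then have degree at most two, and all variables lie in $[-1,1]$ at every solution. □

**Theorem 5.1** *Fix a closed convex solid cone $P\neq\mathbb R^m$ in $\mathbb R^m$ that is not a half-space. Deciding whether $\mathrm{WE}(F)\ne\emptyset$ is* ∃∀ℝ*-hard for polynomial maps $F:\mathbb R^n\to\mathbb R^m$ of degree four with values in $P$, where $n$ is part of the input. It is* ∃∀ℝ*-complete if $P$ is semialgebraic over $\mathbb Q$. For $P=\mathbb R^2_+$, both objectives can be given as sums of squares. The same assertions hold for $\mathrm{Eff}(F)$.*

*Proof* Membership follows from the definitions. For hardness we reduce from (3), using Proposition 5.2. We construct two quartics whose infima are attained exactly for $t\in S_1$ and for $t\notin S_2$, respectively. Both use variants of the classical polynomial $w^2+(1-wz)^2$, as does [12].

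The first one is
$$H_1(t,y,v_0,v):=v_0^2+\big\|(g^1(y),\,y_1-t)-v_0v\big\|^2.$$
For every $t$ its infimum is $0$, since for $v_0\neq0$ the second term vanishes for a suitable $v$. The infimum is attained iff $t\in S_1$.

Let $g^2$ have $l$ variables. Add a variable $z_{l+1}$ and the equation $z_1^2+\dots+z_{l+1}^2=l$. This does not change $S_2$. Homogenize all equations to quadratic forms with a variable $z_0$, obtaining a system $G(z_0,z)=0$. By the added equation, $G(0,z)=0$ only for $z=0$. Put
$$H_2(t,z_0,z,w):=\|G(z_0,z)\|^2+(z_1-tz_0)^2+w^2+(1-wz_0)^2.$$
The minimum over $w$ of the last two terms is $1/(1+z_0^2)$.

If $t\in S_2$, the first two terms vanish on a line on which $z_0$ is unbounded. So the infimum of $H_2(t,\cdot)$ is $0$ and is not attained. If $t\notin S_2$, the sum of the first two terms is positive on the unit sphere. By the homogeneity of each term, $H_2(t,\cdot)$ is then coercive and attains its infimum.

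We claim that $V_2(t):=\inf H_2(t,\cdot)$ is $2$-Lipschitz. Substituting $z=z_0\zeta$ and $\sigma=z_0^2$, we get
$$V_2(t)=\inf_\zeta\,m_{\|G(1,\zeta)\|^2}(|\zeta_1-t|),\qquad m_A(x):=\inf_{\sigma\ge0}\Big[A\sigma^2+\sigma x^2+\frac1{1+\sigma}\Big].$$
The points with $z_0=0$ have least value $1$, which is covered by $\sigma=0$. It suffices to show that the nondecreasing function $m_A$ is $2$-Lipschitz on $\mathbb R_+$. This holds for $A=0$, since $m_0(x)=2x-x^2$ on $[0,1]$ and $m_0(x)=1$ for $x\ge1$.

Let $0\le x<x'$ and $\sigma\ge0$. If $\sigma x'\le1$, replacing $x$ by $x'$ increases the bracket by at most $2(x'-x)$. If $\sigma x'>1$, the minimizer $\max\{1/x'-1,0\}$ for $m_0(x')$ is at most $\sigma$. Then
$$m_A(x')\le A\sigma^2+m_0(x')\le A\sigma^2+\sigma x^2+\frac1{1+\sigma}+2(x'-x).$$
Taking the infimum over $\sigma$ proves the claim.

The polynomials $H_1$ and $H_2$ share only the variable $t$. Thus the infimum of $H:=(H_1+H_2)/4$ over the other variables is $\frac12$-Lipschitz in $t$. It is attained iff $t\in S_1\setminus S_2\subset[-1,1]$. By Lemma 2.1, the quartic map (2) has values in $P$, and $\mathrm{WE}(F)=\mathrm{Eff}(F)$ is nonempty iff (3) holds.

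For $P=\mathbb R^2_+$, take $q=(1,1)$, $e=(1,-1)$ and $\Lambda=1$. The two objectives are then $(t\pm4)^2/8+H$. □

*Remark 5.1* The degree in Theorem 5.1 is optimal. If $F$ has degree at most three and values in $P$, then $\xi\circ F\ge0$ for $\xi\in P^+(q)$. So $\xi\circ F$ has degree at most two and has a minimizer, which is weak efficient. By Proposition 5.1, the number of objectives is also optimal unless ∃∀ℝ = ∀∃ℝ.

Degree two suffices if we allow linear constraints and many objectives, and require only the lower version of the weak boundedness notion of [1, Definition 4.1].

**Theorem 5.2** *Let $P=\mathbb R^m_+$, with $m$ part of the input. Deciding whether a quadratic map $F$ has a weak efficient solution on a polyhedron $C$ is* ∃∀ℝ*-complete, even if $\max_iF_i>0$ on $C$. The same holds for efficient solutions.*

*Proof* Membership is clear. We reduce from (3).

*Step 1: a matrix inequality.* As in Step 4 of Proposition 5.2, we compute polynomials $g_j(x)=(1,x)^TG_j(1,x)$ such that $\{a\in[0,1]^d:\mu(a)\le0\}$ is the projection, onto the first $d$ coordinates, of their common zero set in $[0,1]^l$. Define symmetric matrices by their quadratic forms in $v=(v_0,v')\in\mathbb R\times\mathbb R^l$:
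$$B_0(x)[v]:=\|v'-v_0x\|^2+\sum_j\big((1,x)^TG_jv\big)^2,\qquad A_0(a,\delta)[v]:=\delta v_0^2-\sum_{i\le d}(v_i'-a_iv_0)^2.$$
Let $\vartheta(a)\ge0$ be the minimum of $(B_0(x)-A_0(a,0))[(1,v')]$ over $x\in[0,1]^l$ and $v'\in\mathbb R^l$. It vanishes iff $\mu(a)\le0$. Moreover, $B_0(x)-A_0(a,\delta)$ is positive semidefinite (psd) for all $x\in[0,1]^l$ iff $\delta\le\vartheta(a)$. By Lemma 5.1, we can compute $M$ such that (3) holds iff $\vartheta(a)\ge2^{-2^M}$ for some $a\in[0,1]^d$.

Take new variables $\delta_0,\dots,\delta_M,x_0\in[0,1]$, and form the block diagonal matrices
$$A:=A_0(a,\delta_M)\oplus\operatorname{diag}\big(\tfrac12-\delta_0,\ \delta_0^2-\delta_1,\dots,\delta_{M-1}^2-\delta_M\big)\oplus\operatorname{diag}(-1,-1),$$
$$B:=B_0(x)\oplus0\oplus\operatorname{diag}(x_0,-x_0).$$
Let $N$ be their order. From now on, $a$ and $x$ denote all the variables of $A$ and of $B$, and range over unit cubes. Both matrices have degree at most two. Consider the open set of symmetric matrices
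$$U:=\{y:\ B(x)-y\text{ is not psd for some }x\}.$$
It is stable under the addition of psd matrices. It contains every $B(x)$, because of the last block. The middle block of $A$ is nonpositive only if $\delta_M\ge2^{-2^M}$, and equality is possible. Therefore
$$\text{(3) holds}\iff A(a)\notin U\text{ for some }a.\tag{9}$$

*Step 2: the problem.* Identify the symmetric matrices $y$ of order $N$ with $\mathbb R^m$ through the coordinates $y_{ij}$ ($i<j$) and $y_{ii}-\sum_{j\ne i}y_{ij}$. The elements of $P=\mathbb R^m_+$ are nonnegative and diagonally dominant, hence psd. So $U+P\subset U$. The vector $q=(1,\dots,1)$ corresponds to a positive definite matrix. Let $|y|$ be the maximum norm in these coordinates, so that $-|y|q\le y\le|y|q$.

Let $Z$ and $W$ be $N\times(N-1)$ matrices. Compute $\Theta\ge1$ that bounds $|A(a)|$, $|B(x)|$ and $|ZW^T+WZ^T|$ when all variables have modulus at most one. Let $\hat A(\alpha,\tau)=\tau^2A(\alpha/\tau)$ and $\hat B(\chi,\tau)=\tau^2B(\chi/\tau)$ be the homogenizations of $A$ and $B$. Define $C$ by
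$$0\le\tau\le1,\quad0\le\alpha_i\le1-\tau,\quad0\le\chi_i\le\tau,\quad|Z_{ij}|\le1,\quad|W_{ij}|\le s.$$
With $\|Z\|$ the Frobenius norm, put
$$F:=\hat A(\alpha,1-\tau)+\hat B(\chi,\tau)+ZW^T+WZ^T+\big(\|Z\|^2+8\Theta(1-\tau)(\tau+s)\big)q.$$
Every $A(a)$ is a value of $F$: take $\alpha=a$ and all other variables zero.

*Step 3: every $y\in U$ is strictly dominated by a value of $F$.* Choose $x$ and a unit vector $v$ with $(y-B(x))[v]>0$. There is $\theta>0$ such that $S:=y-B(x)-\theta q$ satisfies $S[v]=0$. Let $\Pi$ be the orthogonal projector onto $v^\perp$. Then $S=T+T^T$ with $T:=\Pi S(\Pi/2+vv^T)$.

Take $Z$ whose columns form a basis of $v^\perp$, with $\|Z\|^2<\min\{\theta,1\}$. Then $T=ZW^T$ for some $W$. For $\tau=1$, $\alpha=0$, $\chi=x$ and large $s$, we obtain
$$F=y-(\theta-\|Z\|^2)q\prec y.$$

*Step 4: every value of $F$ lies in $U$ or in some $A(a)+P$.* If $\tau\le\frac12$, put $a=\alpha/(1-\tau)$. Then
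$$\big|\hat A(\alpha,1-\tau)-A(a)+\hat B(\chi,\tau)+ZW^T+WZ^T\big|\le3\Theta(\tau+s).$$
The coefficient of $q$ in $F$ is at least $4\Theta(\tau+s)$. Hence $A(a)\le F$.

If $\tau\ge\frac12$, put $x=\chi/\tau$. Then $|\hat A(\alpha,1-\tau)+\hat B(\chi,\tau)-B(x)|\le3\Theta(1-\tau)$, and so
$$B(x)+ZW^T+WZ^T+\|Z\|^2q\le F.$$
If $Z=0$, then $F\in B(x)+P\subset U$. Otherwise take $v\ne0$ with $Z^Tv=0$. Then $(F-B(x))[v]\ge\|Z\|^2q[v]>0$, and again $F\in U$.

*Step 5: conclusion.* If (3) fails, then $F(C)\subset U$ by (9) and Step 4. By Step 3, $\mathrm{WE}(F)=\emptyset$.

If (3) holds, let $\bar a$ minimize the sum of the coordinates of $A(a)$ on the nonempty compact set $\{a:A(a)\notin U\}$. Let $y\in F(C)$ with $y\le A(\bar a)$. Then $y\notin U$, so $A(a)\le y$ for some $a$ by Step 4, and $A(a)\notin U$. Minimality gives $y=A(\bar a)$. Thus $\mathrm{Eff}(F)\ne\emptyset$.

Finally, $y_0:=-(\Theta+1)q$ is not in $U$, since $y_0\le B(x)$ for all $x$. No $A(a)$ satisfies $A(a)\le y_0$. By Step 4, no value $y$ of $F$ satisfies $y\le y_0$. Replacing $F$ by $F-y_0$ gives $\max_iF_i>0$ on $C$. □

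**Corollary 5.1** *Assume* ∃∀ℝ ≠ ∀∃ℝ. *For the problems of Theorem 5.1, and for those of Theorem 5.2, no polynomial-time algorithm assigns to each instance a ∀∃ sentence over the reals that is true exactly when a weak efficient solution exists.*

*Proof* Such an algorithm would give ∃∀ℝ ⊂ ∀∃ℝ. Taking complements gives the reverse inclusion. □

*Remark 5.2* This limits any answer to the question of [10]. Consider certificates of nonexistence that consist of polynomially many real numbers, subject to a possibly universally quantified system of polynomial inequalities constructed in polynomial time. Sum of squares identities of fixed degree are an example. Unless ∃∀ℝ = ∀∃ℝ, no such family covers all unsolvable problems with two nonnegative quartic objectives.

## 6 Conclusions

Asymptotic criteria characterize solvability for continuous scalar problems and for smooth convex vector problems on $\mathbb R^n$. For $n\ge3$ and every solid cone other than a half-space, we have shown that they cannot do so once convexity is dropped. Hence no refinement of assumption (A) of [1] within this class is both necessary and sufficient. For polynomial data, the same obstruction appears as completeness for the class ∃∀ℝ.

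We have not treated asymptotic criteria for $n\le2$. Nor have we determined the complexity of quadratic problems without constraints or with a fixed number of objectives.
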